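# Sequential classification from ranks into one of several unknown populations: the exponent 7/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population is to be identified with one of $K$ distinct populations whose distribution functions on the line are continuous and otherwise unknown. The number $K$ is fixed. Let $\nu$ be the sample size needed by the best rule based on ranks when the $K$ distributions are known. We construct one sequential rank rule, using no knowledge of the distributions, whose probabilities of misclassification are at most $\alpha$ and whose expected sample size is always at most $C_K\log(1/\alpha)\,\nu^{7/4}$. For $K\ge4$, no rule can improve the order $\nu^{7/4}$ in the worst case, even if it uses the numerical observations and is given a bound for $\nu$. For $K=3$ the same holds up to a factor $(\log\log\nu)^{3/4}$. For $K=2$ the exponent is smaller.

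## INTRODUCTION

Let $\pi_1,\dots,\pi_K$ be populations with distinct continuous distribution functions $F_1,\dots,F_K$. Let $\pi_0$ be a population whose distribution function $F_0$ is one of these. A *rule* draws independent observations from $\pi_0,\dots,\pi_K$, possibly sequentially and with randomization. It stops after a total of $N$ observations and assigns $\pi_0$ to one of the $K$ populations. It is a *rank rule* if it uses the observations only through their relative order. We write PMC for probability of misclassification.

When the distributions are unknown, the PMC's can be controlled by sequential sampling. Hoeffding and Wolfowitz (1958) introduced minimum distance procedures for such problems, and Das Gupta and Kinderman (1974) applied their ideas to classification. The report from which we start, cited as [S], obtains sequential rules from the rank statistics of Wilcoxon and of Lehmann (1951). It also studies nearest neighbor rules based on ranks, and classification among three normal populations.

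Srivastava (1973) had claimed an optimal property for a sequential rule when the distance between two normal populations is unknown, and [S] shows that his argument fails. This leaves the question of how many more observations are needed because the populations are not known.

Later work treats fixed distributions as the error tends to zero. Haghifam, Tan and Khisti (2021) and Li and Wang (2024) obtained error exponents for sequential classification on finite alphabets. Ramdas (2026) attained the optimal growth rate for two-sample testing on general spaces. We shall instead fix the error and ask for a bound which holds for all distributions at once.

Define $\nu=\nu(F_1,\dots,F_K)$ to be the least $n$ for which some rank rule, using $n$ observations from each of $\pi_0,\dots,\pi_K$, has all $K$ PMC's at most $1/3$. This rule may be designed for the given $F_1,\dots,F_K$. By the Glivenko–Cantelli theorem, $\nu<\infty$. Sequential rules give essentially the same standard: if a rank rule has PMC's at most $1/4$ and $EN\le n$ under each hypothesis, truncation shows that $\nu\le\lceil12n\rceil$.

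Let $M_K(n)$ be the minimax value of $EN$ over the class $\{\nu\le n\}$. The infimum is taken over all rules, based on ranks or not, whose PMC's are at most $1/3$ throughout that class.

In Chapter one we construct, for $0<\alpha\le1/3$, a rank rule depending only on $K$ and $\alpha$ such that, for all distinct continuous $F_1,\dots,F_K$,
$$\mathrm{PMC}\le\alpha,\qquad EN\le C_K\log(1/\alpha)\,\nu^{7/4}.$$
In Chapter two we prove that, for large $n$,
$$M_K(n)\ge c\,n^{7/4}\quad(K\ge4),\qquad M_3(n)\ge c\,n^{7/4}(\log\log n)^{-3/4}.$$
Thus for $K\ge4$ a single rule attains the minimax order for every $n$ simultaneously. This contrasts with the problem of the sign of a normal mean, where Farrell (1964) showed that an unknown distance costs an iterated logarithm. We also show that $M_2(n)=O(n^{3/2})$, so a third population changes the order of the answer.

The comparison with the best invariant rule which knows the distributions is due to Acharya et al. (2012). They considered two discrete distributions and invariance under relabeling, and bounded the exponent between $7/6$ and $3/2$.

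The other closest results concern testing the equality of two distributions on $k$ cells against Hellinger distance $\varepsilon$. For small $\varepsilon$ this takes of order $k^{3/4}/\varepsilon^2$ observations (Diakonikolas and Kane, 2016; Daskalakis, Kamath and Wright, 2018). With $k\asymp n$ and $\varepsilon^2\asymp1/n$, this accounts for our upper bound when $n$ is given. Our tasks are to show that ranks alone can realize the worst discrete case, although the cells are not observed, and to dispense with knowledge of $n$ at no cost in order.

Throughout, $C$ and $c$ denote positive constants depending only on $K$.

## CHAPTER 1. A SEQUENTIAL RULE BASED ON RANKS

### 1.0 Introduction

The rule cuts the line into cells at some of the training observations, as in Anderson (1966), and compares cell counts. It proceeds in stages $n=2,4,8,\dots$. Dividing $\alpha$ among the stages in advance would introduce an unbounded factor into our bound for $EN$.

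We let the data divide $\alpha$ instead. The probability that neighboring observations come from the same population increases with the sample size, so it can increase appreciably at only a few stages. At the other stages we show that ranks give little information about the precise location of an observation. A smaller sample then suffices for the test, and the saving pays for repeating it.

### 1.1 Preliminaries

Let $H=K^{-1}\sum_{j=1}^K F_j$. Replacing each observation $X$ by $H(X)$ almost surely preserves the ranks. Hence in the proofs we may assume that $H$ is uniform on $[0,1]$ and that $F_j$ has density $K\theta_j$, where $\sum\theta_j=1$.

A *Poisson sample of rate $\lambda$* is a random sample whose size is Poisson with mean $\lambda$. We sample from $H$ by choosing a training population at random for each observation. We use two standard facts about a Poisson process $\omega$ with intensity measure $\Lambda$ (Last and Penrose, 2017). They are Mecke's formula and the Poincaré inequality:
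$$E\sum_{x\in\omega}h(x,\omega-x)=\int Eh(x,\omega)\,\Lambda(dx),\qquad \operatorname{Var}h(\omega)\le\int E[h(\omega+x)-h(\omega)]^2\,\Lambda(dx).$$

A *partition of rate $\lambda$* is obtained by cutting at the points of a Poisson sample of rate $\lambda$ from $H$. The cell containing any further observation is determined by ranks.

Fix $i,j$ and $m>0$, and put
$$\delta=F_i-F_j,\qquad \mu=F_i+F_j,\qquad a=2/m.$$
For a partition $\mathcal P$ with $k$ cells define
$$S(\mathcal P)=\sum_{I\in\mathcal P}\frac{\delta(I)^2}{\mu(I)+a}.\tag{1.1}$$
We call $\mathcal P$ *revealing* if $S(\mathcal P)\ge25a\sqrt k$.

Let $X_I,Y_I$ be the cell counts of independent Poisson samples of rate $m$ from $F_i,F_j$. Following Chan, Diakonikolas, Valiant and Valiant (2014), put
$$Z=\sum_I Z_I,\qquad Z_I=\frac{(X_I-Y_I)^2-X_I-Y_I}{X_I+Y_I}\quad(0/0=0).\tag{1.2}$$

**Lemma 1.1.** Let $\mathcal P$ be fixed. If $i=j$, then $\Pr(Z>4\sqrt k)\le1/4$. If $\mathcal P$ is revealing, then $\Pr(Z>4\sqrt k)\ge3/4$.

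*Proof.* Ignore cells with $\mu(I)=0$. Given $T=X_I+Y_I$, the difference $X_I-Y_I$ is a sum of $T$ independent signs with mean $\gamma=\delta(I)/\mu(I)$. The numerator of $Z_I$ is twice the sum of their pairwise products. That sum has mean $\binom T2\gamma^2$ and variance $\binom T2(1-\gamma^2)^2+T(T-1)^2\gamma^2(1-\gamma^2)$. Hence
$$E(Z_I\mid T)=\gamma^2(T-1)_+,\qquad \operatorname{Var}(Z_I\mid T)\le2+4\gamma^2(T-1)_+.$$
Since $\operatorname{Var}(T-1)_+\le ET\le1+E(T-1)_+$, we get $\operatorname{Var}Z\le3k+5EZ$.

With $x=m\mu(I)$ we have $E(T-1)_+=x-1+e^{-x}\ge x^2/(x+2)$, so that $EZ\ge mS(\mathcal P)$. Thus $EZ=0$ in the first case and $EZ\ge50\sqrt k$ in the second. Chebyshev's inequality completes the proof. ∎

### 1.2 A nearest neighbor statistic

Arrange a Poisson sample of rate $\lambda$ from $H$ in cyclic order. Let $\lambda V_\lambda$ be the number of observations whose right nearest neighbor comes from the same population. A lone observation counts zero.

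Let $\hat\theta_j(\xi)$, $\xi\in2\pi\mathbb Z$, be the Fourier coefficients of $\theta_j$, and define
$$v(\lambda)=\sum_{j,\xi}|\hat\theta_j(\xi)|^2\frac{\lambda^2}{\lambda^2+\xi^2},\qquad e(n)=v(2n)-v(n).$$

**Lemma 1.2.** We have $\sum_{s\ge1}e(2^s)\le1$, and for $n\ge1$,
$$E[V_{2n}-V_n-e(n)]^2\le C/n,\tag{1.3}$$
$$1\ge e(n)\ge\frac3{10}\sum_{j}\sum_{\xi\ne0}|\hat\theta_j(\xi)|^2\min\Big(\frac{\xi^2}{n^2},\frac{n^2}{\xi^2}\Big).\tag{1.4}$$

*Proof.* The function $v$ is nondecreasing, and $0\le v\le\sum\int\theta_j^2\le1$. The weight of $|\hat\theta_j(\xi)|^2$ in $e(n)$ is $3n^2\xi^2/[(4n^2+\xi^2)(n^2+\xi^2)]$. These facts give the first assertion and (1.4).

Extend $\theta_j$ periodically. By Mecke's formula,
$$EV_\lambda=\sum_j\int_0^1\!\!\int_0^1\theta_j(x)\theta_j(x+h)\lambda e^{-\lambda h}\,dh\,dx=(1-e^{-\lambda})v(\lambda).$$
Adding one point changes $\lambda V_\lambda$ by at most 2, so $\operatorname{Var}V_\lambda\le4/\lambda$. This gives (1.3). ∎

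Now let $G_\tau=\tau F_i+(1-\tau)F_j$, where $0\le\tau\le1$. Let $\omega$ consist of independent Poisson samples of rate $n$ from $G_\tau,F_1,\dots,F_K$, labeled $0,1,\dots,K$. Its *word* is the sequence of labels, in increasing order of the observations. For a function $\varphi$ of the word with values in $[0,1]$, put
$$\psi_\tau(x)=E_\tau[\varphi(\omega+x)-\varphi(\omega)],\tag{1.5}$$
where the added point $x$ has label 0.

Moving the added point from $x$ to $y$ changes the word only if a point of $\omega$ lies between them. Hence $\psi_\tau$ is continuous. The next lemma shows that it varies slowly when $e(n)$ is small. The first step of the proof is an estimate for affine approximation of the kind studied by Dorronsoro (1985).

**Lemma 1.3.** Suppose $d\ge1$, $d^{22}\le n$ and $e(n)\le d^{-200}$. Let
$$\Omega(x)=\sup\{|\psi_\tau(y)-\psi_\tau(x)|:\ y\in[0,1],\ |y-x|\le d^3/n\}.$$
Then $\int_0^1\Omega^2\le Cd^{-8}$.

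*Proof.* Put $\ell=d^{14}$ and $W=W_x=[x-\ell/n,x+\ell/n]$. Since $\Omega\le1$ and $\ell/n\le d^{-8}$, we need only consider $x$ with $W\subset[0,1]$. Let $\beta(x)/n$ be the largest deviation on $W$ of any of $F_1,\dots,F_K$ from its chord over $W$. The same bound then holds for $G_\tau$.

We first estimate $\beta$. Split the density of one of these distributions as $f+U'$. Here $f$ contains the frequencies $|\xi|\le n$, and $U$ is periodic with mean zero. By (1.4),
$$\|f'\|_2^2\le Cn^2e(n),\qquad \|U\|_2^2\le Ce(n)/n^2,\qquad \|U'\|_2\le K.$$
The deviation from the chord is at most $|W|\int_W|f'|+2\sup_W|U|$. Also
$$\sup_WU^2\le|W|^{-1}\int_WU^2+2\int_W|UU'|.$$
Squaring the bound for the deviation and integrating over $x$, we obtain
$$\int\beta^2\le C\big(\ell^4e(n)+e(n)+\ell\sqrt{e(n)}\big)\le C\ell^4\sqrt{e(n)}.\tag{1.6}$$

Next fix $x$ and write $\beta=\beta(x)$. Let $\Lambda_p$ be the cumulative intensity of label $p$ on $W$, and let $b_p\le C\ell$ be its total. Generate the points of label $p$ as $\Lambda_p^{-1}(u)$, where $u$ runs over a unit Poisson process on $[0,b_p]$. From the same $u$'s generate a second system, using the chord of $\Lambda_p$ in place of $\Lambda_p$.

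For $p\ne q$ with $b_pb_q>0$, the expected number of pairs with labels $p,q$ which are ordered differently in the two systems is
$$\int_W|\Lambda_q-(b_q/b_p)\Lambda_p|\,d\Lambda_p\le(b_p+b_q)\beta.$$
The expected number of points which change sides of a given $y\in W$ is at most $(K+1)\beta$. Therefore passing to the second system on $W$ changes $E\varphi(\omega+y)$ by at most $C\ell\beta$.

In the second system the labels in $W$ are independent and identically distributed, and the points have a constant rate between $Kn$ and $2Kn$. Thus $y$ affects the distribution of the word only through the means of two independent Poisson counts, the numbers of points of $W$ on either side of $y$.

Poisson distributions with means $z,z'$ are within total variation distance $|\sqrt z-\sqrt{z'}|$. So moving the added point from $x$ to $y$, where $|y-x|\le d^3/n$, changes the expectation by at most $Cd^3/\sqrt\ell=Cd^{-4}$. Hence $\Omega(x)\le C(\ell\beta(x)+d^{-4})$. Since $\ell^6\sqrt{e(n)}\le d^{-16}$, the result follows from (1.6). ∎

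### 1.3 The existence of revealing partitions

**Proposition 1.1.** There is a constant $A=A(K)\ge1$ with the following property. Let $i\ne j$ and $n\ge\max(2\nu,16(K+1))$. Let $d$ satisfy the assumptions of Lemma 1.3, and put $m=An^{7/4}/d$. Then, for at least one of the rates
$$\lambda_0=n/d^2,\qquad\lambda_1=nd^4,\qquad\lambda_2=n(d^4+K),\tag{1.7}$$
a partition of that rate is revealing with probability at least $d^{-16}/100$.

*Proof.* We express the success of the best rank rule as an integral against $\delta$, and split the integrand among the three rates.

*Step 1.* By Chebyshev's inequality, all $K+1$ samples in $\omega$ have at least $\nu$ observations with probability at least $3/4$. When they do, apply the rule defining $\nu$ to the first $\nu$ observations of each. Let $\varphi$ be the conditional probability, given the word, that this happens and the rule chooses $\pi_i$.

Given the word, the order of drawing within each sample is uniformly random, so $\varphi$ does not depend on $\tau$. We have
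$$\Delta=E_1\varphi-E_0\varphi\ge\tfrac34\big(\tfrac23-\tfrac13\big)=\tfrac14.$$

Let $\mathcal L$ be the training part of $\omega$. Its points form a Poisson process of constant rate $Kn$. Let $\psi^{\mathcal L}_\tau$ be defined as in (1.5), conditionally on $\mathcal L$. This function is constant on each cell cut out by $\mathcal L$, and $|\psi^{\mathcal L}_\tau|\le1$.

Given $\mathcal L$, $\varphi$ is a function of the independent Poisson counts $N_I$ of label 0 in these cells, and
$$\operatorname{Cov}_\tau(\varphi,N_I\mid\mathcal L)=nG_\tau(I)\psi^{\mathcal L}_\tau(I).$$
Bessel's inequality gives
$$n\int(\psi^{\mathcal L}_\tau)^2\,dG_\tau\le\operatorname{Var}_\tau(\varphi\mid\mathcal L)\le\tfrac14.\tag{1.8}$$
For a family $g=(g_\tau)$ write $T(g)=n\int_0^1\!\int g_\tau\,d\delta\,d\tau$. Differentiating the Poisson probabilities in $\tau$, we find
$$T(\psi^{\mathcal L})=E_1(\varphi\mid\mathcal L)-E_0(\varphi\mid\mathcal L)\in[-1,1],\qquad T(\psi)=\Delta.\tag{1.9}$$

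*Step 2.* Suppose that the random functions $g_\tau$ are constant on the cells of a random partition $\mathcal P$. Suppose that they vanish outside a collection of cells contributing $S'$ to (1.1), and that for every $\tau$
$$n\int g_\tau^2\,dG_\tau\le1,\qquad E\sum_{I\in\mathcal P}g_\tau(I)^2\le Q.$$
By the Cauchy–Schwarz inequality,
$$\Big(\int g_\tau\,d\delta\Big)^2\le S'\Big(\int g_\tau^2\,d\mu+a\sum_Ig_\tau(I)^2\Big).$$
Now $\mu\le G_\tau/\min(\tau,1-\tau)$, and $\min(\tau,1-\tau)^{-1/2}$ is integrable. Hence for every event $\mathcal E$,
$$\big(E[|T(g)|;\mathcal E]\big)^2\le C\,E[S';\mathcal E]\,(n+n^2aQ).\tag{1.10}$$
Our choice of $m$, together with $d^{12}\le n$, gives
$$na\sqrt{\lambda_2}\le C/A,\qquad n^2a^2=4d^2A^{-2}n^{-3/2}.\tag{1.11}$$

*Step 3.* Take partitions $\mathcal P_0,\mathcal P_1$ of rates $\lambda_0,\lambda_1$, independent of $\mathcal L$. Let the cut points of $\mathcal P_0$ be obtained by thinning those of $\mathcal P_1$. Cutting $\mathcal P_1$ further at $\mathcal L$ gives a partition $\mathcal P_2$ of rate $\lambda_2$.

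Let $\mathcal E_r$ be the event that $\mathcal P_r$ is not revealing, and suppose that $\Pr(\mathcal E_r^c)<d^{-16}/100$ for $r=0,1,2$. By the definition of a revealing partition,
$$E[S(\mathcal P_r);\mathcal E_r]\le Ca\sqrt{\lambda_r}.\tag{1.12}$$

We suppress $\tau$ and define four functions.

- On each cell of $\mathcal P_0$, let $g_0$ be the value of least modulus taken by $\psi$ on the closed cell.
- Let $g=\psi^{\mathcal L}$ on the cells of $\mathcal P_1$ containing no point of $\mathcal L$, and $g=0$ elsewhere.
- Let $g_1=\bar g-g_0$, where $\bar g=E(g\mid\mathcal P_0,\mathcal P_1)$.
- Let $g_2=\psi^{\mathcal L}-g$.

Then $g_r$ is constant on the cells of $\mathcal P_r$, and $g$ on those of $\mathcal P_1$. By (1.8) and Jensen's inequality, all four satisfy the integral condition of Step 2. Moreover,
$$\Delta=T(g_0)+T(g_1)+E[T(g_2)\mid\mathcal P_0,\mathcal P_1].\tag{1.13}$$

*Step 4.* We apply (1.10)–(1.12) four times.

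(a) For $g_0$ take $Q=C\lambda_0$. Then
$$(E[|T(g_0)|;\mathcal E_0])^2\le C/A+Cn^2a^2\lambda_0^{3/2}\le C/A.$$

(b) On a cell $I$ of $\mathcal P_1$ we have $|\bar g-\psi|\le Kn|I|$. Thus $|g_1(I)|\le Kn|I|+o_I$, where $o_I\le1$ is the oscillation of $\psi$ on the cell of $\mathcal P_0$ containing $I$. Since $E\sum|I|^2\le2/\lambda_1$, the first term contributes at most $C\lambda_1d^{-8}$ to $Q$.

Let $x$ be the left endpoint of $I$. Then $o_I\le2\Omega(x)$ whenever $\mathcal P_0$ has a cell boundary within $d^3/n$ on each side of $x$. Mecke's formula and Lemma 1.3 therefore give
$$E\sum o_I^2\le1+\lambda_1\int_0^1(4\Omega^2+2e^{-d})\le C\lambda_1d^{-8}.$$
So we may take $Q=C\lambda_1d^{-8}$, and
$$(E[|T(g_1)|;\mathcal E_1])^2\le C/A+Cn^2a^2\lambda_1^{3/2}d^{-8}\le C/A.$$

(c) The function $g_2$ vanishes except on cells of $\mathcal P_2$ having an endpoint in $\mathcal L$. So we may take $Q=2Kn$. Given $\mathcal P_2$, each cut point belongs to $\mathcal L$ with probability at most $Kd^{-4}$. Hence $E[S';\mathcal E_2]\le Cd^{-4}a\sqrt{\lambda_2}$, and
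$$(E[|T(g_2)|;\mathcal E_2])^2\le C/A+Cn^3a^2d^{-4}\sqrt{\lambda_2}\le C/A.$$

(d) By the Cauchy–Schwarz inequality,
$$E[S(\mathcal P_1);\mathcal E_1\setminus\mathcal E_2]\le Ca\sqrt{\lambda_1\Pr(\mathcal E_2^c)}\le Ca\sqrt{\lambda_1}\,d^{-8}.$$
Taking $Q=C\lambda_1$, we get $(E[|T(g)|;\mathcal E_1\setminus\mathcal E_2])^2\le C/A$.

Finally, integrate (1.13) over $\mathcal E_0\cap\mathcal E_1$. Outside $\mathcal E_2$ use $|T(g_2)|\le1+|T(g)|$, which follows from (1.9). We obtain
$$0.98\,\Delta\le0.01+CA^{-1/2}.$$
For large $A$ this contradicts $\Delta\ge1/4$. ∎

### 1.4 The rule

Let $B$ be a positive integer. At stage $s=1,2,\dots$ put $n=2^s$ and proceed as follows, using new observations at each step.

(i) Observe $V_n$ and $V_{2n}$, and put
$$w=\min\{1,\ |V_{2n}-V_n|+n^{-1/4}\},\qquad d=\lfloor w^{-1/200}\rfloor,\qquad m=An^{7/4}/d.$$

(ii) Draw $Bd^{16}$ partitions at each of the rates (1.7).

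(iii) Draw $Bd$ batches, each consisting of a Poisson sample of rate $m$ from every population.

(iv) Reject $\pi_j$ if, for some partition, the statistic (1.2) comparing $\pi_0$ with $\pi_j$ exceeds $4\sqrt k$ in more than half of the batches.

Stop at the first stage at which at least $K-1$ populations are rejected. Assign $\pi_0$ to the remaining population, or to $\pi_1$ if none remains. This is a rank rule.

**Theorem 1.1.** Let $K\ge2$ and $0<\alpha\le1/3$. There is a choice of $B$, depending only on $K$ and $\alpha$, such that the following holds for all distinct continuous $F_1,\dots,F_K$ and each choice of $F_0$ among them. The rule terminates with probability one, its PMC is at most $\alpha$, and
$$EN\le C\log(1/\alpha)\,\nu(F_1,\dots,F_K)^{7/4}.$$

*Proof.* Let $F_0=F_i$, and imagine that all stages are carried out. An error requires that $\pi_i$ be rejected at some stage. Given $w$, Lemma 1.1 and Hoeffding's inequality bound the probability of this at one stage by
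$$3Bd^{16}e^{-Bd/8}\le Ce^{-B/16}d^{-200}\le C2^{200}e^{-B/16}w.$$
By Lemma 1.2, the sum of $Ew$ over all stages is at most $\sum_s(e(2^s)+C2^{-s/4})\le C$. Hence the PMC is at most $Ce^{-B/16}$. This is at most $\alpha$ if $B=\lceil C'\log(1/\alpha)\rceil$ with $C'=C'(K)$ large.

We always have $1\le d\le n^{1/800}$. By (1.3), $e(n)\le w\le d^{-200}$ except with probability $Cn^{-1/2}$.

Suppose that this inequality holds, that $n\ge\max(2\nu,16(K+1))$, and that $j\ne i$. By Proposition 1.1, the probability that no partition in (ii) is revealing for $(i,j)$ is at most $e^{-B/100}$. If one is revealing, $\pi_j$ escapes rejection with probability at most $e^{-B/8}$.

Thus, for $C'$ large and $n\ge C\nu$, a stage fails to stop the rule with probability at most
$$Cn^{-1/2}+K(e^{-B/100}+e^{-B/8})\le1/8.$$
The stages are independent. The expected number of observations in a stage is at most $CB(n^{7/4}+n^{1+20/800})\le CBn^{7/4}$. Since $2^{7/4}<8$, summing the geometric series gives $EN\le CB\nu^{7/4}$. ∎

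## CHAPTER 2. LOWER BOUNDS FOR THE EXPECTED SAMPLE SIZE

### 2.0 Introduction

We interlace the populations so that their training samples serve as a ruler. From the ruler one can read off, by ranks alone, which of $k$ small intervals contains an observation. The distributions $F_1$ and $F_2$ differ only on these intervals.

A rule which knows the distributions needs just one observation in the right place. Any other rule must wait for repeated observations in the same interval, and these are obscured by heavier intervals on which $F_1$ and $F_2$ agree. This way of hiding light cells among heavy ones is taken from the discrete problem (Valiant, 2011; Diakonikolas and Kane, 2016).

In this chapter $o(1)$ refers to $n\to\infty$.

### 2.1 Rulers

Consider $M\le n/2$ consecutive unit intervals, called *positions*. Let $\mu_*,F_3,\dots,F_K$ be probability distributions carried by disjoint sets of positions, and uniform within each position. Let $k\ge\sqrt n$ further positions be called *slots*, and put
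$$m=nk^{3/4}/200.$$
Let $F_1$ be proportional to $\mu_*$ plus a uniform mass of at most $1/m$ on each slot. The normalizing constant is $1+o(1)$.

A *reading* uses the ranks of a point $z$ and of training samples of size $n$ from $\pi_1,\pi_3,\dots,\pi_K$. It names either a slot or nothing. We call the system a *ruler with $k$ slots* if there is a reading with the following two properties, uniformly over the masses on the slots.

(R1) With probability $1-o(1)$, the training samples are such that no $z$ lying in a slot or in a position of $\mu_*$ is assigned to a slot not containing it.

(R2) Each point $z$ of a slot is assigned to that slot with probability at least $1/4-o(1)$.

**Lemma 2.1.** Suppose that rulers with $k=k(n)$ slots exist for all large $n$. Then $M_K(10n)\ge nk^{3/4}/4000$ for large $n$.

*Proof.* Put $b=20/(nk)$ and $\beta=mb=k^{-1/4}/10$. Define measures $\mu_1,\mu_2$ by adding masses to $\mu_*$, independently on each slot, as follows.

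| Type of slot | Probability | Mass under $\mu_1$ | Mass under $\mu_2$ |
|---|---|---|---|
| 0 | $1/2$ | $1/m$ | $1/m$ |
| 1 | $1/4$ | $b$ | $0$ |
| 2 | $1/4$ | $0$ | $b$ |

Let $F_1,F_2$ be these measures normalized. With probability $1-o(1)$ there are at least $k/5$ slots of type 1. We first show that then $\nu\le10n$.

Divide the observations into ten batches, each with $n$ from every population. Choose $\pi_j$, for $j\ge3$, if the pooled observations from $\pi_0$ and $\pi_j$ in the first batch form more than $M$ runs. This is impossible if $F_0\ne F_j$. If $F_0=F_j$ it has probability $1-o(1)$, since the number of runs then has mean $n+1$ and variance at most $n$.

If no such $j$ is chosen, choose $\pi_1$ when, in some batch, an observation from $\pi_0$ is assigned to a slot of type 1. Otherwise choose $\pi_2$.

When $F_0=F_2$, the PMC is $o(1)$ by (R1). When $F_0=F_1$, the slots of type 1 have probability at least $2/n$. By (R2), each batch then succeeds with probability at least $(1-e^{-2})/4-o(1)\ge1/5$. So the PMC is at most $(4/5)^{10}<1/3$, and $\nu\le10n$.

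Next let hypothesis $h=1,2$ be that $F_0=F_h$, with the types random as above. Observe Poisson processes with intensities $m\mu_h,m\mu_1,m\mu_2$. Only the triples of counts in the slots carry information about $h$. These triples are independent, with distributions
$$Q_1=\tfrac12P_{1,1,1}+\tfrac14P_{\beta,\beta,0}+\tfrac14P_{0,0,\beta},\qquad Q_2=\tfrac12P_{1,1,1}+\tfrac14P_{0,\beta,0}+\tfrac14P_{\beta,0,\beta},$$
where $P$ denotes a product of Poisson distributions with the indicated means.

Write $x!=x_0!\,x_1!\,x_2!$. Considering separately total counts $0$, $1$ and at least $2$, we see that
$$|Q_1(x)-Q_2(x)|\le\beta^2/x!.$$
Also $Q_2(x)\ge e^{-3}/(2\,x!)$. Hence $\chi^2(Q_1,Q_2)\le2e^6\beta^4$, and the total variation distance between the two hypotheses is at most
$$\tfrac12\big(\exp(2e^6k\beta^4)-1\big)^{1/2}<0.15.\tag{2.1}$$

Suppose that a rule has PMC's at most $1/3$ and $EN\le m/20$ on $\{\nu\le10n\}$. With probability $1-o(1)$ each of the three processes has at least $m/2$ points. Taken in random order, these are samples from $F_0,F_1,F_2$. The other populations are fixed and can be simulated. We may therefore run the rule for up to $m/2$ observations.

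The probability that it stops and chooses $\pi_1$ is at least $2/3-1/10-o(1)$ under hypothesis 1. It is at most $1/3+o(1)$ under hypothesis 2. This contradicts (2.1). ∎

### 2.2 Four or more populations

To have $k\ge cn$, most positions can receive only a bounded expected number of observations, so a fixed proportion of them will be empty. The ruler must nevertheless be read without error. We use greedy matching against a random string, an idea from coding for deletion channels (Diggavi and Grossglauser, 2006). The synchronization strings of Haeupler and Shahrasbi (2017) serve a related purpose.

**Lemma 2.2.** For $K\ge4$ there are rulers with $k\ge cn$ slots.

*Proof.* Let $M_0=\lfloor n/28\rfloor$. Choose $y_1,\dots,y_{M_0}$ uniformly among the strings in the letters $1,3,4$ with no two adjacent letters equal. Independently, declare each position *vacant* with probability $0.001$, and *ordinary* otherwise. For the moment, let each ordinary position be *occupied* independently with probability $0.999$.

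A *placement* of a sequence of letters is a nondecreasing map of its terms into $\{1,\dots,M_0\}$ which preserves letters. Fix $i$, and call $i$ and the occupied positions *present*. Say that $i$ is *pinned* if every placement of the sequence $(y_t:t\text{ present})$ sends the term $y_i$ to $i$. We claim that
$$\Pr(i\text{ is pinned})\ge1/2.\tag{2.2}$$

Put $g_1=1$. If $t+1$ is absent, put $g_{t+1}=g_t$. If it is present, put
$$g_{t+1}=\min\{g\ge g_t:y_g=y_{t+1}\}.$$
By induction $D_t=t-g_t\ge0$, and every placement sends a present term $y_t$ to a position at least $g_t$.

Given the present set and $y_1,\dots,y_t$, select a letter which differs from $y_t$ and, if $D_t\ge1$, also from $y_{g_t+1}$. Let $\kappa_t$ indicate that $y_{t+1}$ is this letter, and let $\eta_t$ indicate that $t$ is absent. The $\kappa_t$ are independent fair Bernoulli variables, independent of the $\eta$'s.

We always have $D_{t+1}\le D_t+1$. If $t$ and $t+1$ are both present, then $y_{g_t}=y_t\ne y_{t+1}$, so $D_{t+1}\le D_t$. If in addition $D_t\ge1$ and $\kappa_t=1$, then $D_{t+1}\le D_t-1$. In all cases,
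$$D_{t+1}\le(D_t+2\eta_t+2\eta_{t+1}-\kappa_t)_+.$$
Since $D_1=0$ and $\eta_i=0$, the event $D_i>0$ requires
$$\sum_{t=i-l}^{i-1}(4\eta_t-\kappa_t)\ge1\quad\text{for some }l.$$
The summands are independent, and
$$E\,4^{4\eta_t-\kappa_t}\le(1+255\times0.002)\times\tfrac58<1.$$
The maximal inequality for nonnegative supermartingales gives $\Pr(D_i>0)\le1/4$. The same argument applies to the reversed string, and (2.2) follows.

The event in (2.2) does not depend on whether $i$ is vacant, and it is invariant under permutations of the letters. Thus (2.2) also holds given that $i$ is vacant and $y_i=1$.

Call such a position a slot if its probability of being pinned, given the string and the vacancies, is at least $1/4$. By (2.2), a vacant position with letter 1 is a slot with probability at least $1/3$. So the expected number of slots is at least $M_0/9000$. Also, every letter has an ordinary position with probability $1-o(1)$. We can therefore fix a string and vacancies having this property and $k\ge M_0/10^4$ slots.

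Let $\mu_*,F_3,F_4$ be uniform on the ordinary positions with letters $1,3,4$ respectively. Give each $F_j$, $j\ge5$, one additional position.

For the reading, list $z$ and the observations from $\pi_1,\pi_3,\pi_4$ in increasing order. Give $z$ the letter 1, and give each observation the number of its population. Name a slot if every placement sends $z$ to that slot. The true positions form a placement, so (R1) holds with probability one.

With probability $1-o(1)$, the training samples contain Poisson samples of rate $n/2$. These occupy the ordinary positions independently, each with probability at least
$$1-e^{-n/(4M_0)}\ge1-e^{-7}>0.999.$$
Additional observations can only restrict the possible placements of $z$. Hence (R2) holds. ∎

### 2.3 Three populations

With only two letters, a string with no equal neighbors is periodic, and the preceding argument fails. We use major and minor marks instead.

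**Lemma 2.3.** For $K=3$ there are rulers with $k\ge cn/\log\log n$ slots.

*Proof.* Put
$$L=\lceil\log n\rceil,\qquad r=\log\log n,\qquad J=\lfloor n/(100Lr)\rfloor.$$
Lay out $J+1$ *major* positions. Between each two consecutive ones put a *block* of $L+1$ slots alternating with $L$ *minor* positions. Then insert a *separator* position between every two adjacent positions. Thus $k=J(L+1)$ and $M=o(n)$.

Let $F_3$ be uniform on the separators. Let $\mu_*$ give mass $u$ to each minor position and $20Lu$ to each major one, so that $u\ge1/(41JL)$. For large $n$, every minor position has expected count at least $2r$ in the sample from $\pi_1$. The same holds for every separator in the sample from $\pi_3$.

With probability $1-o(1)$, all of the following hold.

(a) Each major position contains more than $5Lnu$ observations from $\pi_1$, and each block contains fewer than $5Lnu$.

(b) There is an observation from $\pi_3$ between any two consecutive major positions.

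(c) No block has two observations from $\pi_1$ in its slots.

Indeed, Chernoff's bound shows that (a) or (b) fails with probability at most $CJe^{-cLr}=o(1)$. Condition (c) fails with probability at most $J((L+1)n/m)^2=o(1)$.

Pool the samples from $\pi_1$ and $\pi_3$. Call a run from $\pi_1$ *long* if it has more than $5Lnu$ members. By (a) and (b), the long runs correspond, in order, to the major positions.

Suppose that $z$ lies between two consecutive long runs and that both its neighbors come from $\pi_3$. Suppose also that exactly $L$ runs from $\pi_1$ lie between these long runs, each having at least two members. If $h$ of them precede $z$, name the $(h+1)$th slot of the corresponding block. In all other cases name nothing.

By (c), each of the $L$ runs contains an observation from a minor position. All observations in one position belong to the same run. Hence the runs correspond one to one to the minor positions of the block, and all these positions are occupied. Since both neighbors of $z$ come from $\pi_3$, it lies in no major or minor position. It therefore lies in the slot named, which proves (R1).

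Conversely, assume (a)–(c). A point of a slot is read correctly provided that, between the adjoining major positions, every separator is occupied, every minor position has at least two observations, and no slot has a training observation. This fails with probability at most
$$CLre^{-2r}+(L+1)n/m=o(1),$$
which proves (R2). ∎

Combining Lemmas 2.1–2.3 with Theorem 1.1, and using the monotonicity of $M_K$, we have the following theorem.

**Theorem 2.1.** For each fixed $K\ge4$ and all large $n$,
$$c\,n^{7/4}\le M_K(n)\le C\,n^{7/4}.$$
For $K=3$ and all large $n$,
$$c\,n^{7/4}(\log\log n)^{-3/4}\le M_3(n)\le C\,n^{7/4}.$$
In both cases the upper bound is attained by one sequential rank rule which does not depend on $n$.

### 2.4 Closing Remark

The third population is essential.

**Proposition 2.1.** $M_2(n)=O(n^{3/2})$.

*Proof.* Let $n\ge\max(2\nu,48)$. Use Step 1 of the proof of Proposition 1.1, now with $m=An^{3/2}$. Let $\mathcal P$ be the partition cut out by $\mathcal L$. Since $K=2$, we have $\mu(I)=2|I|$, and so
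$$a\sum_I\psi^{\mathcal L}_\tau(I)^2\le\int(\psi^{\mathcal L}_\tau)^2\,d\mu+a\,\#\{I:|I|<a\}.$$
By Mecke's formula, the last count has mean at most $Cn^2a$. The argument of Step 2 now gives
$$\tfrac14\le\Pr(\mathcal P\text{ is revealing})+C\big[a\sqrt n\,(n+n^4a^2)\big]^{1/2}.$$
The last term is at most $CA^{-1/2}$. So, for large $A$, a partition of rate $2n$ is revealing with probability at least $1/8$.

Draw $B$ such partitions and $B$ batches. Choose $\pi_1$ if $\pi_2$ is rejected as in step (iv) of Section 1.4, and choose $\pi_2$ otherwise. For a large constant $B$ both PMC's are at most $1/3$, and $EN=O(n^{3/2})$. ∎

We do not claim that $3/2$ is the best exponent for two populations. We have not determined whether a power of $\log\log n$ is really present when $K=3$. The constants in Theorem 1.1 are far too large for the rule to be used as it stands.

## REFERENCES

[S] The source report, with chapters on classification into one of three multivariate normal distributions, nearest neighbor rules based on ranks, rules based on U-statistics, and sequential rules.

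Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S. and Suresh, A. (2012). Competitive classification and closeness testing. *Proc. COLT*, PMLR 23, 22.1–22.18.

Anderson, T. W. (1966). Some nonparametric multivariate procedures based on statistically equivalent blocks. In *Multivariate Analysis* (P. R. Krishnaiah, ed.). Academic Press.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proc. SODA*.

Das Gupta, S. and Kinderman, A. (1974). Classifiability and designs for sampling. *Sankhyā A* 36.

Daskalakis, C., Kamath, G. and Wright, J. (2018). Which distribution distances are sublinearly testable? *Proc. SODA*. arXiv:1708.00002.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proc. FOCS*.

Diggavi, S. and Grossglauser, M. (2006). On information transmission over a finite buffer channel. *IEEE Trans. Inform. Theory* 52.

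Dorronsoro, J. R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.

Haeupler, B. and Shahrasbi, A. (2017). Synchronization strings: codes for insertions and deletions approaching the Singleton bound. *Proc. STOC*.

Haghifam, M., Tan, V. Y. F. and Khisti, A. (2021). Sequential classification with empirically observed statistics. *IEEE Trans. Inform. Theory* 67. arXiv:1912.01170.

Hoeffding, W. and Wolfowitz, J. (1958). Distinguishability of sets of distributions. *Ann. Math. Statist.* 29.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* 22.

Li, C.-F. and Wang, I-H. (2024). A unified study on sequentiality in universal classification with empirically observed statistics. arXiv:2401.16213.

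Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.

Srivastava, M. S. (1973). A sequential approach to classification: cost of not knowing the covariance matrix. *J. Multivariate Anal.* 3.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.
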